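# Observation Refinement and Likelihood Noise in Particle MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a shared proposal, a finer observation cannot lower the average relative variance of an importance-sampling likelihood estimate. We ask whether this ordering survives resampling. For linear Gaussian state-space models, we compute the data-averaged relative variance of the bootstrap filter exactly, at every particle count, horizon and deterministic resampling schedule. The formula yields a necessary and sufficient condition for the ordering in equilibrium. For reversible latent dynamics, every proper refinement strictly increases the variance. Without reversibility, lowering the observation noise can reduce it by a factor exponential in the state dimension. In a seasonal model with a common particle budget, one refinement causes information–computation inversion and a second refinement repairs it.

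## 1. Introduction

Precise observations are regarded as difficult for the bootstrap particle filter. They concentrate the weights, and several algorithms have been designed to counter this effect (Del Moral and Murray, 2015; Zhumekenov et al., 2026). We study whether more information must in fact mean a noisier likelihood estimate.

The question arises from Xu (2026), who shows that refining an observation can raise the finite-run risk of pseudo-marginal MCMC. Section S1.3 of that paper proves a coarsening identity for importance sampling with a proposal shared by both channels. The normalized coarse estimate is a conditional expectation of the fine estimate, mixed over compatible fine outcomes. Its average variance is therefore no larger. Resampling breaks this argument, because the two channels then select different particles. Xu's transcription experiment exhibits the same ordering, but no comparison theorem is given for a sequential filter.

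Relative variance is a central quantity for pseudo-marginal and particle MCMC (Andrieu and Roberts, 2009; Andrieu et al., 2010). It enters upper and lower bounds on their asymptotic variance (Sherlock, 2024). Cérou et al. (2011) expand it over the coalescence times of two particles. That expansion has been bounded under mixing or drift conditions (Cérou et al., 2011; Whiteley et al., 2012) and estimated by simulation (Kostov and Whiteley, 2017; Lee and Whiteley, 2018). Bérard et al. (2014) prove a lognormal limit for potentials bounded above and below. Del Moral and Gerber (2026) bound filtering errors on noncompact spaces. For a single Gaussian update, explicit second moments and collapse rates are known (Bickel et al., 2008; Agapiou et al., 2017). These results do not order two observation channels after resampling.

We first evaluate the coalescence expansion. Section 3 shows that, in a linear Gaussian model, averaging over the data turns each term into a product of Riccati determinants. This gives the variance at every finite particle count and an exact criterion for comparing channels.

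We then determine how the latent dynamics affect the comparison. Section 4 proves the ordering for reversible Gaussian chains, in any dimension and for arbitrary sensors. Section 5 shows exponential failure for a seasonal autoregression and derives its effect on Xu's total risk. The Supplementary Material contains all proofs.

## 2. Particle likelihoods and observation channels

### 2.1 Predictive relative variance

Consider a hidden Markov model with states $X_t$, observations $Y_{1:T}$ and observation density $g(y\mid x)$. A *schedule* is a deterministic partition of $\{1,\dots,T\}$ into $b$ consecutive blocks.

The bootstrap filter draws $N$ particles from the law of $X_1$ and propagates them with the latent transition. At the end of each block it resamples multinomially. A particle's weight is the product of $g(Y_t\mid x_t)$ over that block. The likelihood estimate $\widehat L$ is the product of the $b$ average weights. Put $W=\widehat L/p(Y_{1:T})$, so that $\mathbb E(W\mid Y)=1$. The case $b=1$ is importance sampling, and $b=T$ is resampling at every step.

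**Definition 1 (Predictive relative variance).** With $Y$ drawn from the model,
$$
\mathcal V(N,T)=\mathbb E\operatorname{Var}(W\mid Y)=\mathbb E(W-1)^2 .
$$

This is the natural average for pseudo-marginal MCMC. If the model has a parameter, the prior mean of $\mathcal V$ equals the predictive mean of the posterior-averaged relative variance, by Fubini's theorem.

### 2.2 Linear Gaussian refinement

Let $X_t\in\mathbb R^d$ and
$$
X_{t+1}=AX_t+\xi_{t+1},\qquad Y_t=HX_t+\varepsilon_t. \tag{1}
$$
The variables $X_1\sim\mathcal N(0,P_1)$, $\xi_t\sim\mathcal N(0,Q)$ and $\varepsilon_t\sim\mathcal N(0,I)$ are independent. The matrices $P_1$ and $Q$ may be singular. Known additive drifts do not change the law of $W$.

The data enter $W$ only through $H^\top Y_t$. Its law therefore depends on the channel only through the precision $S=H^\top H$. A fine channel $F$ *refines* a coarse channel $C$ if $S_F\succeq S_C$. We may then take $F_t$ to consist of $C_t$ and an extra sensor of precision $S_F-S_C$. Thus $C$ is a function of $F$. Lowering the observation noise is a special case.

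Write $P_t=\operatorname{Cov}(X_t\mid Y_{<t})$. Let $\Lambda_k$ be the Fisher information matrix of $Y_{t:t+k-1}$ about $X_t$. With $\Lambda_1=S$, the Kalman recursions are
$$
P_{t+1}=Q+AP_t(I+SP_t)^{-1}A^\top,\qquad
\Lambda_{k+1}=S+A^\top\Lambda_k(I+Q\Lambda_k)^{-1}A. \tag{2}
$$

Call $A$ *stable* if its spectral radius is below one. In that case each recursion preserves the Loewner order and converges geometrically, from any positive semidefinite start, to its unique positive semidefinite fixed point (Anderson and Moore, 1979, Chapter 4). Denote the limits by $P$ and $\Lambda$. Then $\Lambda_k\uparrow\Lambda$. Set
$$
a_k=\det(I+P\Lambda_k),\qquad \Gamma=\det(I+P\Lambda)-1 .
$$

The *equilibrium start* is $P_1=P$. It describes a stationary chain observed since the infinite past. The filter begins at the exact predictor and estimates $p(Y_{1:T}\mid Y_{\le0})$. In an equilibrium comparison, both channels observe the same stationary chain and each uses its own predictor.

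## 3. Likelihood noise at a finite particle count

### 3.1 A product formula

Mark each block independently with probability $1/N$. Let $s_1<\dots<s_n$ list all times in marked blocks, and put $s_{n+1}=T+1$.

**Theorem 1 (Exact predictive relative variance).** *In model (1), for every $N$, $T$ and schedule,*
$$
1+\mathcal V(N,T)=\mathbb E\prod_{j=1}^{n}\det\bigl(I+P_{s_j}\Lambda_{s_{j+1}-s_j}\bigr). \tag{3}
$$
*The expectation is over the marks, and an empty product equals one. No stability assumption is needed.*

The marks are the coalescence times of Cérou et al. (2011). The new step is the factorization. Each gap between marks contributes a likelihood ratio, and successive ratios are dependent. However, weighting by one ratio leaves the law of the next Kalman prediction error unchanged. Their expectations therefore multiply. Supplementary Section S1 gives the proof.

Suppose that $A$ is stable, $P_1\preceq P$ and $b=T$. Every factor in (3) is then at most $1+\Gamma$, so
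$$
\mathcal V(N,T)\le(1+\Gamma/N)^T-1. \tag{4}
$$
At the equilibrium start, the terms with one mark give
$$
\lim_{N\to\infty}N\mathcal V(N,T)=\sum_{k=1}^T(a_k-1). \tag{5}
$$
Since $a_k\uparrow1+\Gamma$, the constant in (4) cannot be reduced.

### 3.2 Comparison of two channels

**Theorem 2 (A necessary and sufficient condition for ordering).** *Let $A$ be stable. Use the equilibrium start and resample at every step. Then $\mathcal V_F(N,T)\ge\mathcal V_C(N,T)$ for all $N$ and $T$ if and only if*
$$
\sum_{k=1}^T\bigl(a_k^F-a_k^C\bigr)\ge0\qquad\text{for every }T. \tag{6}
$$

By (5), ordering the large-$N$ variances at all horizons already orders the variances at every finite $N$. The proof, also in Section S1, writes (3) as a renewal equation.

## 4. Refinement under reversible dynamics

### 4.1 Strict ordering

Suppose $A$ is stable and $Q\succ0$. The stationary latent chain is reversible exactly when $AQ=QA^\top$. This class contains all stationary scalar AR(1) chains, independent AR(1) factors with arbitrary loadings, and reversible Ornstein–Uhlenbeck processes sampled at equal intervals.

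**Theorem 3 (Refinement increases noise for reversible chains).** *Let $A$ be stable, $Q\succ0$ and $AQ=QA^\top$. Let $S_F\succeq S_C$ and $S_F\ne S_C$. There is a constant $\kappa>1$, given in (S7), such that $a_k^F\ge\kappa a_k^C$ for every $k$. Moreover:*

*(a) At the equilibrium start, $\mathcal V_F>\kappa\mathcal V_C$ for every $N$, $T$ and schedule.*

*(b) For any common initial covariance $P_1$, there is a $b_0$ such that $\mathcal V_F>\mathcal V_C$ for every $N$ and every schedule with at least $b_0$ blocks.*

Refinement lowers $P$ and raises $\Lambda_k$, so Riccati monotonicity does not decide the direction of $a_k$. The sensors also need not commute with the dynamics.

The proof differentiates $\log a_k$ with respect to $S$. The gradient is
$$
k\operatorname{Cov}(X_0\mid Y_{\mathbb Z})-\sum_{t=2}^k\operatorname{Cov}(X_t\mid X_1,Y_{1:k}).
$$
Conditioning on $X_1$ lowers the covariances in the sum, while ending the record at time $k$ raises them. Reversibility lets us compare these effects by reflecting the record at its free end. The comparison reduces to the sign of a Gauss–Chebyshev quadrature error. Supplementary Section S2 gives the details.

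### 4.2 The role of the assumptions

**Proposition 1 (Failure outside the theorem).** *With resampling at every step, there are refinements of each of the following kinds.*

*(i) A stable, nonreversible Gaussian model with $d=2$ has arbitrarily large $\Gamma_C/\Gamma_F$.*

*(ii) A reversible Gaussian model with a common nonequilibrium start has $\mathcal V_C(N,2)>\mathcal V_F(N,2)$ for all large $N$.*

*(iii) For each $T\ge3$, a reversible finite-state chain has arbitrarily large $\lim_{N}\mathcal V_C/\mathcal V_F$.*

Reversibility, the horizon condition in (b), and Gaussianity therefore cannot simply be omitted. All three examples use a familiar idea: an intermediate observation lets resampling divide one hard selection into two easier ones (compare Del Moral and Murray, 2015). The next section obtains a much larger reversal by changing only the noise level of one sensor.

## 5. Inversion and repair in a seasonal model

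### 5.1 An exponential peak at intermediate precision

Fix $0<|\rho|<1$ and a period $d$. With independent standard normal $\zeta_t$ and $\varepsilon_t$, let
$$
U_t=\rho U_{t-d}+\zeta_t,\qquad Y_t=\sqrt\lambda\,U_t+\varepsilon_t,\qquad U_t=0\quad(t\le0). \tag{7}
$$
The state is $X_t=(U_t,\dots,U_{t-d+1})$. The filter resamples at every step. Define $r\in(0,1)$ by $\lambda=(r^{-1}-1)(1-\rho^2r)$. It decreases as $\lambda$ increases.

**Theorem 4 (Seasonal likelihood noise).** *In model (7),*
$$
1+\Gamma=\frac1r\left(\frac{1-\rho^2r^2}{1-\rho^2r}\right)^{d}. \tag{8}
$$
*This is increasing in $\lambda$ for every $\rho$ if and only if $d\le2$. There are constants $K<\infty$ and $\beta<1$, depending only on $\rho$, such that*
$$
\mathcal V(N,T)\le e^{KdT/N}-1\qquad\text{if }\lambda\in\{1/d,\ d\}, \tag{9}
$$
$$
\mathbb E\sqrt W\le\sqrt N\,\beta^{d-1}\qquad\text{if }\lambda=1,\ T\ge2d. \tag{10}
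$$

At precision $d$, order $dT$ particles keep the variance bounded. At precision one, $W\to0$ in probability whenever $\log N=o(d)$. The reversal thus occurs on typical records.

The mechanism is delayed information. At intermediate precision, each of $d$ uncertain coordinates is reassessed one period later. Precise data settle each coordinate immediately, and weak data say little on either occasion.

**Table 1.** Rounded values of (8) for $d=52$ and $\rho^2=0.8$.

| $r$ | 0.99 | 0.5 | 0.1 | 0.02 | 0.001 |
|---|---|---|---|---|---|
| Precision $\lambda$ | 0.0021 | 0.6 | 8.3 | 48 | 998 |
| $\Gamma$ | 6.1 | $6.3\times10^6$ | 502 | 113 | 1041 |

### 5.2 Total risk along three nested channels

Let $\Theta$ be uniform on $\{-1,1\}$. Add the drift $\Theta/\sqrt{3T}$ to each $\zeta_t$ in (7), for $1\le t\le T$.

We use the sampler of Xu (2026, Theorem 2), with the particle filter as its likelihood estimator. It proposes the parameter from the prior and runs a fresh filter at each proposal. It starts from the extended posterior and makes ten transitions $\theta_1,\dots,\theta_{10}$. Its total risk is
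$$
J_\lambda=\mathbb E\Bigl(\frac1{10}\sum_{i=1}^{10}\mathbf 1\{\theta_i=1\}-\mathbf 1\{\Theta=1\}\Bigr)^2 .
$$
Given the data, the sampler is independent of $\Theta$.

**Theorem 5 (Inversion repaired by further refinement).** *Let $d\to\infty$ with $T\ge2d$, $N/(dT)\to\infty$ and $\log N=o(d)$. Use the same $N$ in all channels. Then*
$$
J_{1/d}\to\frac{11}{40},\qquad \liminf J_1\ge\frac13,\qquad \limsup J_d\le\frac{39}{160}.
$$
*In particular, $J_d<J_{1/d}<J_1$ for all large $d$.*

One admissible choice is $T=2d$ and $N=d^3$. The first refinement raises the risk. The second lowers it below its original value, with the algorithm and the number of simulated particles unchanged. Supplementary Section S3 proves both theorems.

## 6. Discussion

Resampling makes the computational cost of information depend on the latent dynamics. For reversible Gaussian chains in equilibrium, the variance ordering of importance sampling persists at every particle count. With delayed information, intermediate precision can be exponentially harder than both weaker and stronger observations. Xu repairs inversion by changing the auxiliary update. Theorem 5 shows that better data can also repair it.

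Our ordering concerns second moments averaged over records. We do not prove a convex order or a comparison for each record. Variance alone does not order pseudo-marginal efficiency (Andrieu and Vihola, 2016), so Theorem 5 is proved directly for the risk. Reversibility is a sufficient condition, while (6) is the exact condition in the setting of Theorem 2. Guided proposals and adaptive or systematic resampling are not covered.

# Supplementary Material

## S1. The product formula and the ordering criterion

### S1.1 Coalescence expansion

This subsection applies to any hidden Markov model. We recall the argument of Cérou et al. (2011) and then average over the data.

Fix $y$. For block $j$, let $G_j$ be the weight function, $M_j$ the latent kernel generating the block path, and $\eta_j$ the empirical measure of the $N$ block paths. Let $\widehat L_j$ be the product of the first $j$ average weights, with $\widehat L_0=1$. For a nonnegative function of two block paths, put
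$$
\mathcal K\varphi(x,x')=(1-N^{-1})\varphi(x,x')+N^{-1}\varphi(x,x).
$$
Given the past, the paths in block $j$ are independent with common law $\mu=\eta_{j-1}(G_{j-1}M_j\,\cdot)/\eta_{j-1}(G_{j-1})$. The conditional mean of $\eta_j^{\otimes2}\varphi$ is therefore $\mu^{\otimes2}\mathcal K\varphi$. Hence
$$
\mathbb E\bigl[\widehat L_{j-1}^2\,\eta_j^{\otimes2}\varphi\bigr]
=\mathbb E\bigl[\widehat L_{j-2}^2\,\eta_{j-1}^{\otimes2}\bigl(G_{j-1}^{\otimes2}M_j^{\otimes2}\mathcal K\varphi\bigr)\bigr].
$$
A population with zero total weight contributes zero to both sides.

Iterating from $\varphi=G_b^{\otimes2}$ gives $\mathbb E\widehat L^2=\mathbb E\{p(y\mid X)p(y\mid X')\}$. Here $X$ is a latent path. The path $X'$ copies $X$ on marked blocks and otherwise evolves independently from its own position.

Given $X$ and the marks, integrating out $X'$ replaces $p(y\mid X')$ by
$$
p(y_{<s_1})\prod_{j=1}^n p(y_{s_j:s_{j+1}-1}\mid X_{s_j}).
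$$
Divide by $p(y)^2$ and integrate against $p(y)$. Tonelli's theorem gives
$$
1+\mathcal V=\mathbb E\prod_{j=1}^nR(s_j,s_{j+1}),\qquad
R(s,t)=\frac{p(Y_{s:t-1}\mid X_s)}{p(Y_{s:t-1}\mid Y_{<s})}. \tag{S1}
$$
In this expression $(X,Y)$ follows the model and is independent of the marks.

### S1.2 Proof of Theorem 1

Let $Z_t=X_t-\mathbb E(X_t\mid Y_{<t})$, for $1\le t\le T+1$.

**Lemma S1 (Invariance of the prediction error).** *For $s<t$, the pair $(R(s,t),Z_t)$ is a function of $Z_s$ and the noises $(\varepsilon_{s:t-1},\xi_{s+1:t})$. Moreover,*
$$
\mathbb E\{R(s,t)\mid Z_t\}=\det(I+P_s\Lambda_{t-s}).
$$

*Proof.* Write $Y_{s:t-1}=OX_s+e$. The vector $e$ is a linear function of the listed noises and has covariance $\Sigma_0\succeq I$. By definition, $\Lambda_{t-s}=O^\top\Sigma_0^{-1}O$.

The innovation $\nu=Y_{s:t-1}-\mathbb E(Y_{s:t-1}\mid Y_{<s})$ equals $OZ_s+e$. Its covariance is $\Sigma_1=\Sigma_0+OP_sO^\top$. With $\phi_\Sigma$ the $\mathcal N(0,\Sigma)$ density,
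$$
R(s,t)=\phi_{\Sigma_0}(\nu-OZ_s)/\phi_{\Sigma_1}(\nu).
$$
The vector $X_t-\mathbb E(X_t\mid Y_{<s})$ is $A^{t-s}Z_s$ plus a function of the listed noises. Subtracting its regression on $\nu$ gives $Z_t$. This proves the first assertion.

Put $G=P_sO^\top\Sigma_1^{-1}$ and $\widetilde Z=Z_s-G\nu$. Both $\widetilde Z$ and $Z_t$ are uncorrelated with $\nu$. All three are jointly Gaussian, so $(\widetilde Z,Z_t)$ is independent of $\nu$. Therefore
$$
\mathbb E\{R(s,t)\mid\widetilde Z,Z_t\}
=\int\phi_{\Sigma_0}\bigl((I-OG)v-O\widetilde Z\bigr)\,dv
=|\det(I-OG)|^{-1}.
$$
Since $I-OG=\Sigma_0\Sigma_1^{-1}$, this constant equals
$$
\frac{\det\operatorname{Cov}(Y_{s:t-1}\mid Y_{<s})}{\det\operatorname{Cov}(Y_{s:t-1}\mid X_s)}
=\det(I+P_s\Lambda_{t-s}). \tag{S2}
$$
Averaging over $\widetilde Z$ completes the proof. ∎

Fix the marks. Write $R_j=R(s_j,s_{j+1})$, and let $\alpha_j$ be the corresponding determinant. We claim that, for every $f\ge0$,
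$$
\mathbb E\{R_1\cdots R_j\,f(Z_{s_{j+1}})\}=\alpha_1\cdots\alpha_j\,\mathbb Ef(Z_{s_{j+1}}).
$$
The case $j=0$ is trivial. For the induction step, put $\psi(z)=\mathbb E\{R_jf(Z_{s_{j+1}})\mid Z_{s_j}=z\}$. The noises of segment $j$ are independent of $(R_1,\dots,R_{j-1},Z_{s_j})$. The left side therefore equals
$$
\mathbb E\{R_1\cdots R_{j-1}\psi(Z_{s_j})\}=\alpha_1\cdots\alpha_{j-1}\,\mathbb E\psi(Z_{s_j}).
$$
Lemma S1 gives $\mathbb E\psi(Z_{s_j})=\alpha_j\mathbb Ef(Z_{s_{j+1}})$, which proves the claim. Taking $f=1$ and using (S1) proves (3). ∎

### S1.3 Proof of Theorem 2

Necessity follows from (5). For sufficiency, assume (6). If $N=1$, then $1+\mathcal V=a_1^T$, and the case $T=1$ of (6) suffices.

For $N\ge2$, put $u_T=(1+\mathcal V(N,T))(1-1/N)^{-T}$ and $u_0=1$. By (3), $u_T$ is the sum of $(N-1)^{-n}\prod_j a_{s_{j+1}-s_j}$ over all sets of marks. Shifting each set forward by one shows that $u_{T+1}\ge u_T$. Splitting at the last mark gives
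$$
u_T=1+\frac1{N-1}\sum_{k=1}^Ta_ku_{T-k}.
$$
Suppose $u_t^F\ge u_t^C$ for $t<T$. Then
$$
u_T^F-u_T^C\ge\frac1{N-1}\sum_{k=1}^T(a_k^F-a_k^C)\,u^C_{T-k}.
$$
The weights $u^C_{T-k}$ are positive and nonincreasing in $k$. Summation by parts and (6) make the right side nonnegative. Induction completes the proof. ∎

## S2. Reversible dynamics

### S2.1 The gradient of the determinant

Replace $X_t$ by $Q^{-1/2}X_t$. This preserves each $a_k$ and the order of the sensors. We may thus assume $Q=I$, $A=A^\top$ and $\|A\|<1$. Put
$$
D=I+A^2+S,\qquad \Xi=I-A^2+S,
$$
$$
\Phi(\omega)=(D-2A\cos\omega)^{-1},\qquad \Sigma=\frac1\pi\int_0^\pi\Phi(\omega)\,d\omega.
$$
All four matrices are positive definite.

The stationary observation process has spectral density $I+H(I+A^2-2A\cos\omega)^{-1}H^\top$. The Szegő–Kolmogorov formula states that the log determinant of the one-step prediction covariance is the frequency average of the log determinant of this density (Wiener and Masani, 1957). Thus
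$$
\log\det(I+PS)=\frac1\pi\int_0^\pi\log\det(D-2A\cos\omega)\,d\omega+c,
$$
where $c$ does not depend on $S$.

Let $m=k-1\ge1$, and let $\Omega$ be the precision matrix of $X_{2:k}$ given $(X_1,Y_{1:k})$. It is block tridiagonal, with off-diagonal blocks $-A$ and diagonal blocks $D,\dots,D,I+S$. At $S=0$ its determinant is one. Sylvester's identity then gives $\det\operatorname{Cov}(Y_{1:k}\mid X_1)=\det\Omega$.

By (S2) and the chain rule for Gaussian determinants, $a_k=\det(I+PS)^k/\det\Omega$. The derivative of $\log a_k$ in a direction $\Delta\succeq0$ is therefore
$$
\operatorname{tr}\Bigl[\Delta\Bigl\{k\Sigma-\sum_{t=1}^m(\Omega^{-1})_{tt}\Bigr\}\Bigr]. \tag{S3}
$$
For $k=1$ this holds with an empty sum.

### S2.2 A boundary comparison

**Lemma S2 (Reflection bound).** *For every $m\ge1$,*
$$
\sum_{t=1}^m(\Omega^{-1})_{tt}\preceq m\Sigma+(\Sigma^{-1}+\Xi)^{-1}. \tag{S4}
$$

*Proof.* Let $\Omega_0$ be $\Omega$ with its last diagonal block replaced by $D/2$. The difference $\Omega-\Omega_0$ has a single nonzero block, $\Xi/2$, in position $(m,m)$. We can write
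$$
\Omega_0=M\otimes D-E\otimes A,
$$
where $M=\operatorname{diag}(1,\dots,1,\tfrac12)$ and $E$ is the adjacency matrix of the path on $m$ vertices.

For $1\le j\le m$, put $\omega_j=(2j-1)\pi/(2m)$ and $v_j(t)=\sin(t\omega_j)$. Since $\cos(m\omega_j)=0$, we have $Ev_j=2\cos(\omega_j)Mv_j$. These eigenvalues are distinct, so the $v_j$ are $M$-orthogonal. Also $v_j(m)^2=1$ and $v_j(t)^2+v_j(m-t)^2=1$, which give $v_j^\top Mv_j=m/2$. Hence $\Omega_0\succ0$ and
$$
\Omega_0^{-1}=\frac2m\sum_{j=1}^m v_jv_j^\top\otimes\Phi(\omega_j).
$$
With $\Sigma_{[m]}=m^{-1}\sum_j\Phi(\omega_j)$, it follows that
$$
\sum_{t<m}(\Omega_0^{-1})_{tt}+\tfrac12(\Omega_0^{-1})_{mm}=m\Sigma_{[m]},
\qquad(\Omega_0^{-1})_{mm}=2\Sigma_{[m]}. \tag{S5}
$$

We next show that $\Sigma_{[m]}\preceq\Sigma$. Since $D\pm2A\succ0$, the symmetric matrix $2D^{-1/2}AD^{-1/2}$ has eigenvalues in $(-1,1)$. Congruence by $D^{1/2}$ and diagonalization reduce the claim to the scalar function $(1-z\cos\omega)^{-1}$, with $|z|<1$. Write $z=2q/(1+q^2)$ with $|q|<1$. Then
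$$
\frac1{1-z\cos\omega}=\frac{1+q^2}{1-q^2}\Bigl(1+2\sum_{i\ge1}q^i\cos i\omega\Bigr).
$$
The average of $\cos(i\omega_j)$ over $j$ is $(-1)^l$ if $i=2ml$, and zero otherwise. The node average of the function is thus its frequency average multiplied by $(1-q^{2m})/(1+q^{2m})\le1$. This proves the claim.

Since $\Omega\succeq\Omega_0$, the first identity in (S5) yields
$$
\sum_{t<m}(\Omega^{-1})_{tt}+\tfrac12(\Omega^{-1})_{mm}\preceq m\Sigma. \tag{S6}
$$
Taking the Schur complement at the last block gives
$$
(\Omega^{-1})_{mm}=\bigl\{(2\Sigma_{[m]})^{-1}+\Xi/2\bigr\}^{-1}\preceq2(\Sigma^{-1}+\Xi)^{-1}.
$$
Add half of this inequality to (S6). ∎

### S2.3 Proof of Theorem 3

Put $\Delta=S_F-S_C$. Let $\Sigma_u$ and $\Xi_u$ be the matrices of Section S2.1 at $S=S_C+u\Delta$. By Lemma S2, the matrix in braces in (S3) dominates
$$
\Sigma_u-(\Sigma_u^{-1}+\Xi_u)^{-1}\succ0.
$$
This bound also holds for $k=1$. Integration over $u$ gives $a_k^F\ge\kappa a_k^C$ for every $k$, where
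$$
\log\kappa=\int_0^1\operatorname{tr}\bigl[\Delta\{\Sigma_u-(\Sigma_u^{-1}+\Xi_u)^{-1}\}\bigr]\,du>0. \tag{S7}
$$

Let $\Pi_F,\Pi_C\ge1$ denote the products in (3). At equilibrium, $\Pi_F\ge\kappa^n\Pi_C$. If $n\ge1$, then $\Pi_F-1>\kappa(\Pi_C-1)$. If $n=0$, both sides vanish. Taking expectations proves (a).

For (b), the numerator of (S2) is $\prod_{i=s}^{t-1}\det(I+P_iS)$, and its denominator does not depend on $P_1$. In each channel, the product in (3) is therefore its equilibrium value multiplied by
$$
\prod_{i=s_1}^T\frac{\det(I+P_iS)}{\det(I+PS)}.
$$
Geometric convergence of $P_i$ gives finite numbers $\delta_s\downarrow0$, independent of $T$, such that
$$
\Pi_F/\Pi_C\ge\kappa^ne^{-\delta_{s_1}}.
$$
Choose integers $t_0$ and $n_0$ with $e^{\delta_{t_0}}\le\sqrt\kappa$ and $\kappa^{n_0}>e^{\delta_1}$. Then:

- if $n\ge n_0$, we have $\Pi_F>\Pi_C$;
- if $n\ge1$ and $s_1>t_0$, we have $\Pi_F-\Pi_C\ge\sqrt\kappa-1$;
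- in all cases, $\Pi_F-\Pi_C\ge-K_0$, where $K_0=\sup_t\det(I+P_t^C\Lambda^C)^{n_0}<\infty$.

Condition on the number $j\ge1$ of marked blocks. If $j\ge n_0$, the first bound applies. Otherwise, the probability that one of the first $t_0$ blocks is marked is at most $t_0n_0/b$. The conditional mean of $\Pi_F-\Pi_C$ is then at least
$$
(\sqrt\kappa-1)(1-t_0n_0/b)-K_0t_0n_0/b.
$$
This is positive once $b$ exceeds a threshold independent of $N$ and $T$. ∎

### S2.4 Proof of Proposition 1

(i) Let $X_t=(\zeta_t,\zeta_{t-1})$, with independent standard normal $\zeta_t$, and take $S=\operatorname{diag}(u,v)$. Then $P=\operatorname{diag}(1,(1+u)^{-1})$ and $\Lambda=\operatorname{diag}(u+v,v)$. Hence
$$
1+\Gamma=(1+u+v)^2/(1+u).
$$
This equals $(1+v)^2$ at $u=0$ and is below $4(1+v)$ at $u=v$. Let $v\to\infty$.

(ii) Take $A=\rho\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ with $0<\rho<1$. Set $Q=I$, $P_1=\operatorname{diag}(0,v)$ and $S=\operatorname{diag}(1,u)$. Equations (2) and (3) give
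$$
\lim_NN\mathcal V(N,2)=v\Bigl(u+\frac{\rho^2}2\Bigr)+(1+u)\Bigl(2+\frac{\rho^2v}{1+uv}\Bigr)-1.
$$
This is $1+3\rho^2v/2$ at $u=0$ and $\rho^2v/2+O(\sqrt v)$ at $u=v^{-1/2}$. Take $v$ large.

(iii) Let $X$ be simple random walk on $\{0,1\}^\ell$, with $X_0$ known. The coarse channel shows $X_t$ or a blank according to an independent fair coin. The fine channel shows $X_t$ and the coin. In the fine channel every ratio in (S1) equals $\ell$, so $N\mathcal V_F\to T(\ell-1)$.

For the coarse channel, (S1) and Bayes' rule give
$$
N\mathcal V_C\to\sum_{t=1}^T\mathbb E\,\chi^2\bigl\{p(x_t\mid C_{1:T})\,\|\,p(x_t\mid C_{<t})\bigr\}.
$$
For $t\ge3$, with probability $1/8$ the states at $t-2$ and $t$ are shown and the state at $t-1$ is blank. On this event the mean divergence is the number of states reachable in two steps, minus one. That equals $\ell(\ell-1)/2$. The limiting ratio is at least $(T-2)\ell/(16T)$. ∎

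## S3. The seasonal model

### S3.1 Proof of Theorem 4

Put $p=(1-\rho^2r)^{-1}$, so that $1+\lambda p=1/r$. Substitution in (2) verifies the fixed points
$$
P=\operatorname{diag}(p,rp,\dots,rp),\qquad
\Lambda=(1-r)\operatorname{diag}(r^{-1},\rho^2,\dots,\rho^2).
$$
Taking the determinant gives (8).

With $x=\rho^2r$, differentiation yields
$$
r\frac{\partial}{\partial r}\log(1+\Gamma)
=-1+d\Bigl\{\frac{x}{1-x}-\frac{2\rho^2r^2}{1-\rho^2r^2}\Bigr\}.
$$
Since $\rho^2r^2\ge x^2$, the expression in braces is at most $x/(1+x)<1/2$. For $d\le2$, $\Gamma$ therefore decreases in $r$ and increases in $\lambda$. At $r=3/4$, the expression in braces tends to $3/7$ as $\rho^2\uparrow1$. Monotonicity thus fails for every $d\ge3$ when $\rho^2$ is close to one.

For $\lambda\in\{1/d,d\}$, the bounds $1\le p\le(1-\rho^2)^{-1}$ give
$$
r(1-r)=\frac{\lambda p}{(1+\lambda p)^2}\le\frac1{d(1-\rho^2)}.
$$
The base of the power in (8) equals $1+\rho^2p\,r(1-r)$. Hence
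$$
1+\Gamma\le\Bigl(1+\frac d{1-\rho^2}\Bigr)\exp\Bigl\{\frac{\rho^2}{(1-\rho^2)^2}\Bigr\}\le Kd.
$$
Since $P_1=\operatorname{diag}(1,0,\dots,0)\preceq P$, inequality (4) proves (9).

For (10) we use the standard fractional-moment method. Let $\mathcal G$ be generated by $Y_{1:d}$ and the filter up to its propagated particles $x^1,\dots,x^N$ at time $d+1$. Let $W'$ be the normalized estimate for $Y_{1:d}$. Write $f_0$ for the density of $Y_{d+1:T}$ given $Y_{1:d}$, and $f_i$ for its density given $X_{d+1}=x^i$. Unbiasedness of the remaining filter steps gives
$$
\mathbb E(W\mid\mathcal G,Y)=\frac{W'}N\sum_{i=1}^N\frac{f_i(Y_{d+1:T})}{f_0(Y_{d+1:T})}.
$$
Given $\mathcal G$, the future observations have density $f_0$. Jensen's inequality and subadditivity of the square root yield
$$
\mathbb E(\sqrt W\mid\mathcal G)\le\sqrt{W'/N}\,\sum_{i=1}^N\int\sqrt{f_if_0}.
$$

By Cauchy–Schwarz, marginalizing to $Y_{d+2:2d}$ can only increase each integral. At $\lambda=1$, these $d-1$ coordinates are independent and normal under both laws. Their variances are $2$ under $f_i$ and $2\gamma$ under $f_0$, where $\gamma=1+\rho^2/4$. Whatever the means, each coordinate contributes a factor of at most
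$$
\beta=\{2\sqrt\gamma/(1+\gamma)\}^{1/2}<1.
$$
Since $\mathbb E\sqrt{W'}\le1$, inequality (10) follows. ∎

### S3.2 Proof of Theorem 5

*Posterior uncertainty.* Write $U_{1:T}=\mathsf L(\Theta c+\zeta)$, where $|c|^2=1/3$. The matrix $\mathsf L^{-1}$ is the identity minus $\rho$ times the shift by $d$. The singular values of $\mathsf L$ therefore lie in $[(1+|\rho|)^{-1},(1-|\rho|)^{-1}]$.

The posterior log odds equal $2\sigma_\lambda(\sigma_\lambda\Theta+Z)$. Here $Z$ is standard normal and independent of $\Theta$, and
$$
\sigma_\lambda^2=c^\top\lambda\mathsf L^\top\mathsf L\,(I+\lambda\mathsf L^\top\mathsf L)^{-1}c.
$$
Thus $\sigma_{1/d}^2\to0$, $\sigma_1^2\le1/3$ and $\sigma_d^2\to1/3$.

Let $\pi_Y=\Pr(\Theta=1\mid Y)$ and $V_\lambda=\mathbb E\,\pi_Y(1-\pi_Y)$. Then
$$
\frac{1-\sigma_\lambda^2}4\le V_\lambda\le\frac1{4(1+\sigma_\lambda^2)}. \tag{S8}
$$
The upper bound is the risk of the best linear estimator based on $\sigma_\lambda\Theta+Z$. For the lower bound, $4V_\lambda=1-\mathbb E\tanh(\sigma_\lambda^2+\sigma_\lambda Z)$, and $\tanh$ is odd and 1-Lipschitz.

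*The outer channels.* Let $\lambda\in\{1/d,d\}$. Write $L_\theta$ for the likelihood and $W_\theta$ for a fresh normalized estimate at $\theta$. By (9), $\mathbb E_\theta(W_\theta-1)^2\to0$. Also
$$
\mathbb E_\theta(L_{-\theta}/L_\theta)^2=e^{4\sigma_\lambda^2}\le e^{4/3}.
$$
Cauchy–Schwarz shows that $W_\theta\to1$ in probability under the predictive law. The initial retained weight has the same limit, because $\mathbb E_\theta[W_\theta\mathbf 1\{|W_\theta-1|>\epsilon\}]\to0$ for every $\epsilon>0$.

Couple the sampler with exact-likelihood Metropolis–Hastings, using the same initial parameter, proposals and acceptance uniforms. While the parameters agree, the acceptance probabilities differ by at most $|\log(w'/w)|$, where $w$ and $w'$ are the retained and proposed weights. Only eleven weights occur. The parameter paths therefore agree with probability tending to one, and the risks differ by $o(1)$.

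The exact chain is stationary, with second eigenvalue
$$
\mu=1-\frac1{2\max(\pi_Y,1-\pi_Y)}\in[0,\tfrac12].
$$
Its total risk is posterior variance plus Monte Carlo variance:
$$
\mathbb E\Bigl[\pi_Y(1-\pi_Y)\Bigl(1+\frac1{100}\sum_{i,j=1}^{10}\mu^{|i-j|}\Bigr)\Bigr].
$$
At $\lambda=1/d$, $\pi_Y\to1/2$ and $\mu\to0$ in probability. This gives the limit $11/40$. At $\lambda=d$, the double sum is at most $30$. By (S8), the limit superior is at most $\frac3{16}\cdot\frac{13}{10}=\frac{39}{160}$.

*The middle channel.* Let $\lambda=1$. By stationarity, each transition changes the parameter with predictive probability
$$
q=\frac12\int\mathbb E\min\{\widehat L_1(y),\widehat L_{-1}(y)\}\,dy,
$$
where the two estimates are independent. Bound the minimum by the geometric mean and use $\mathbb E\widehat L_\theta^{1/2}\le L_\theta^{1/2}$. Cauchy–Schwarz gives
$$
2q\le\Bigl\{\int\bigl(\mathbb E\widehat L_1^{1/2}\bigr)^2dy\Bigr\}^{1/2}
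\le\bigl(\mathbb E_1\sqrt{W_1}\bigr)^{1/2}.
$$
This tends to zero by (10).

If the parameter never changes, the output is $\mathbf 1\{\theta_0=1\}$. Given $Y$, the variables $\theta_0$ and $\Theta$ are independent posterior draws, so that output has risk $2V_1$. Losses are bounded by one. Hence (S8) gives
$$
J_1\ge2V_1-10q\ge\tfrac13-o(1).\qquad∎
$$
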